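# Divergent Walk-Sums and the Cauchy Law of Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance estimates of Gaussian loopy belief propagation (LBP) are sums over backtracking walks. When the full series diverges, the estimates can jump about and turn negative, and the run is regarded as a failure. We determine what such a run computes. For every graph, every pattern of edge weights and almost every coupling strength, the successive estimates at each node have a limiting Cauchy distribution. Its center and width are the real and imaginary parts of the analytic continuation of the divergent walk-sum. The law holds from the standard zero initialization, and it is the same for parallel and serial schedules, with or without damping. The frequencies of negative precisions count the negative eigenvalues of large-girth covers of the model. We also give a criterion for the motion to be chaotic, with exponential decay of correlations, and verify it for damped LBP and for almost all models of minimum degree at least three.

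**Keywords:** Gaussian graphical models, walk-sum analysis, divergence of loopy belief propagation, Cauchy distribution

## 1. Introduction

We study loopy belief propagation in a Gaussian graphical model with information matrix $J=I-R$, where $R$ holds the partial correlations on the edges of a graph $G$. After $n$ rounds of message passing, LBP reports an estimate $\hat P_i^{(n)}$ of the variance at each node $i$. Malioutov, Johnson, and Willsky (2006) showed that these estimates are governed by the limiting spectral radius $\rho_\infty$ of the computation trees. If $\rho_\infty<1$, they increase to the sum of the weights of all backtracking self-return walks at $i$. If $\rho_\infty>1$, which can happen even when $J\succ0$, that series diverges and negative precisions appear. They concluded that there is no point in iterating further.

Later work has concentrated on characterizing or restoring convergence. Su and Wu (2014) characterized convergence of the variances for a range of initializations. Johnson et al. (2009) and Ruozzi and Tatikonda (2013) modified the algorithm to keep its computation trees positive definite. Most recently, Watanabe (2026) described the real and complex fixed points of the variance equations through the spectral theory of the universal covering tree. To our knowledge, the runs that do not converge have not been described.

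We ask whether such a run still evaluates the walk-sum in some sense, and we show that it does. Let $\Gamma_i$ be the complex value assigned to the backtracking series by analytic continuation. For almost every model, either $\Gamma_i$ is real and $\hat P_i^{(n)}\to\Gamma_i$, or

$$\lim_{N\to\infty}\frac{\#\{n\le N:\hat P_i^{(n)}\le y\}}{N}=\frac12+\frac1\pi\arctan\frac{y-\operatorname{Re}\Gamma_i}{\operatorname{Im}\Gamma_i}\qquad\text{for all real }y.$$

The second case is the one that occurs just past the critical point. Thus LBP, working in real arithmetic, sums the divergent series: the median of its estimates gives the real part, and half their interquartile range gives the imaginary part. We also show that the signs seen during the run count negative eigenvalues of $K$-fold graphs, and that two runs with nearby initializations can become statistically independent.

Cauchy laws are familiar in related settings. Real rational self-maps of the upper half-plane preserve the Cauchy family (Letac, 1977), and in one variable their ergodic theory is classical (Aaronson, 1978; Pommerenke, 1981). This covers LBP when symmetry reduces it to a single scalar recursion. Cauchy laws also describe real resolvent entries when one averages over the spectral parameter (Breimesser and Pearson, 2000; Aizenman and Warzel, 2015) or over independent inputs to a tree recursion (Miller and Derrida, 1994). Our average is over time, along one prescribed orbit of a map in many variables. Messages with a common predecessor become dependent, so the product Cauchy law is generally not invariant. Even with an invariant law, the ergodic theorem would say nothing about the orbit of zero. Our main technical contribution is a decorrelation estimate for that orbit.

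Section 2 fixes notation. Section 3 continues the walk-sums past the critical point and analyzes LBP with complex messages. Section 4 gives the Cauchy law, Section 5 treats chaos, and Section 6 lists open questions. The longer proofs are collected in two appendices.

## 2. Preliminaries

We first describe the algorithm (Section 2.1) and then recall some geometry of the upper half-plane (Section 2.2).

### 2.1 Variance Updates, Schedules and Damping

Let $G=(V,E)$ be a finite connected graph with at least one cycle, and let $r_{ij}\ne0$ on its edges. We embed $J=I-R$ in the family $J-zI$. For real $z=\lambda<1$ this is a rescaling of $I-R/(1-\lambda)$, so varying $\lambda$ varies the coupling strength. Positive definiteness is never assumed.

For a directed edge $e=(i,j)$, put $r_e=r_{ij}$, and write $f\prec e$ if $f=(k,i)$ with $k\neq j$. Let $\alpha_e=\alpha_{i\to j}$ be the precision that the message on $e$ subtracts from node $j$.

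A *cyclic schedule* divides the directed edges into blocks, and each *sweep* updates the blocks in a fixed order. A single block gives parallel LBP, and singleton blocks give serial LBP. Put $d_{ef}=0$ if the block of $f$ comes before that of $e$, and $d_{ef}=1$ otherwise. Sweep $n$ computes

$$\hat J_e^{(n)}=1-z-\sum_{f\prec e}\alpha_f^{(n-d_{ef})},\qquad \alpha_e^{(n)}=(1-\kappa_e)\,\alpha_e^{(n-1)}+\kappa_e\,\frac{r_e^2}{\hat J_e^{(n)}},\tag{1}$$

and reports $\hat P_i^{(n)}=(1-z-\sum_k\alpha^{(n)}_{k\to i})^{-1}$. Here $0<\kappa_e\le1$, and $e$ is *damped* if $\kappa_e<1$. Standard LBP has $\kappa_e=1$ throughout. Unless stated otherwise, $\alpha^{(0)}=0$.

The *core* of $G$ is what remains after leaves are repeatedly deleted. A directed edge outside the core is *inward* if it points toward the core, and *outward* otherwise. These edges lie on no feedback loop, and we take them to be undamped. Inward messages are then constant after $n_0=|V|$ sweeps, and outward messages never influence the core.

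The relation $\prec$ is strongly connected on the directed core edges unless the core is a cycle (Kotani and Sunada, 2000). In that case its two *components* are the two orientations, which do not interact. Otherwise there is one component.

### 2.2 Cauchy Laws and the Upper Half-Plane

Let $\mathbb H$ be the open upper half-plane and $\mathbb D$ the open unit disc. For $w\in\mathbb H\cup\mathbb R$, the Cauchy law $\operatorname{Cau}(w)$ is the law on $\mathbb R$ whose characteristic function is $e^{\mathrm isw}$ for $s\ge0$. Its median is $\operatorname{Re}w$, and its quartiles are $\operatorname{Re}w\pm\operatorname{Im}w$. For $w\neq0$ it gives mass $(\arg w)/\pi$ to the negative axis. For real $w$ it is a point mass. A sequence is *equidistributed* for a law if its empirical distributions converge weakly to that law.

**Lemma 1 (Letac, 1977)** *Let $f$ be a real rational function that maps $\mathbb H$ into $\mathbb H$. If $\Lambda\sim\operatorname{Cau}(w)$ with $w\in\mathbb H$, then $f(\Lambda)\sim\operatorname{Cau}(f(w))$.*

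*Proof.* Apply the Poisson formula to the bounded holomorphic function $e^{\mathrm isf}$, $s\geq0$. □

As in Froese et al. (2007) and Keller et al. (2013), we compare points of $\mathbb H$ using

$$Q(a,b)=\frac{|a-b|^2}{\operatorname{Im}a\,\operatorname{Im}b}.$$

This quantity is invariant under the Möbius maps of $\mathbb H$. The Cauchy–Schwarz inequality gives

$$Q\Big(\sum_ka_k,\sum_kb_k\Big)\le\sum_k\frac{\operatorname{Im}b_k}{\sum_l\operatorname{Im}b_l}\,Q(a_k,b_k).\tag{2}$$

We also use the elementary relations

$$\Big|\frac{a-b}{a-\bar b}\Big|^2=\frac{Q}{Q+4},\qquad |a-b|\le(Q+1)\operatorname{Im}b,\qquad \operatorname{Im}a\ge\frac{\operatorname{Im}b}{Q+2}.\tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, the schedule, the damping and the range of $z$ being considered, but not on time.

## 3. Walk-Sums Beyond the Critical Point

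We now define the value of a divergent walk-sum and show that it corresponds to a complex fixed point of LBP.

### 3.1 Analytic Continuation

Let $T$ be the infinite computation tree, that is, the universal cover of $G$. Let $J_T$ be the lift of $J$ to $\ell^2(T)$, and let $\sigma_i$ be its spectral measure at a copy of node $i$. A self-return walk $w$ in $G$ is *backtracking* if it lifts to a self-return walk in $T$. Write $l(w)$ for its length and $\phi(w)$ for the product of its edge weights. For $|1-z|>\rho_\infty$,

$$\sum_{w:\,i\to i\text{ backtracking}}\frac{\phi(w)}{(1-z)^{l(w)+1}}=\int\frac{\sigma_i(ds)}{s-z}=:\Gamma_i(z).\tag{4}$$

At $z=0$ the left side is the walk-sum of Malioutov et al. (2006). The right side is defined on all of $\mathbb H$, and for real $\lambda$ we write $\Gamma_i(\lambda)$ for its limit from above.

For $e=(i,j)$, cut a copy of $e$ in $T$ and keep the side containing the copy of $i$. Let $\zeta_e(z)$ be $r_e^2$ times the resolvent entry at the root of this half-tree. The functions $\zeta_e$ and $\Gamma_i$ map $\mathbb H$ into $\mathbb H$, and Gaussian elimination gives

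$$\zeta_e=\frac{r_e^2}{1-z-\sum_{f\prec e}\zeta_f},\qquad\Gamma_i=\frac1{1-z-\sum_k\zeta_{k\to i}}.\tag{5}$$

Thus $\zeta(z)$ is a fixed point of (1). Two consequences are

$$\Gamma_i=\frac{\zeta_{i\to j}}{r_{ij}^2-\zeta_{i\to j}\zeta_{j\to i}},\qquad\text{so that}\qquad\Gamma_i\,\zeta_{j\to i}=\Gamma_j\,\zeta_{i\to j},\tag{6}$$

$$\operatorname{Im}\zeta_e=\frac{|\zeta_e|^2}{r_e^2}\Big(\operatorname{Im}z+\sum_{f\prec e}\operatorname{Im}\zeta_f\Big).\tag{7}$$

Suppose that all $\zeta_e$ and $\Gamma_i$ continue analytically across a real point $\lambda$ and are nonzero there. We call $\lambda$ a *band point* if $\operatorname{Im}\zeta_e(\lambda)>0$ for every core edge. By (5), every $\Gamma_i(\lambda)$ is then non-real. We call $\lambda$ a *gap point* if all these functions are real on an interval around $\lambda$. The following is essentially known (Keller et al., 2013; Avni et al., 2020). Appendix A gives a short proof that allows leaves.

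**Proposition 2 (Bands and gaps)** *The functions $\zeta_e$ and $\Gamma_i$ are algebraic, and all but finitely many real numbers are band points or gap points. Every $\lambda<1-\rho_\infty$ is a gap point, and an interval of band points begins at $1-\rho_\infty$.*

**Example 1.** Malioutov et al. (2006) study a frustrated 4-cycle with a chord, with weights $\pm r$. It is valid for $r<0.5$, and its LBP variances stop converging at $r\approx0.3987$. At $z=0$, let $X$ be the value of $\zeta$ on the chord. Let $Y$ and $W$ be its values on the edges into and out of a node of degree two. With $s=r^2$, the equations (5) reduce to

$$X=\frac s{1-2W},\qquad Y=1-\frac sW,\qquad 2W^3-3W^2+(1+s)W-s(1-s)=0.$$

For $r=0.4$, one solution is

$$X\approx0.3339+0.0247\,\mathrm i,\qquad Y\approx0.3914+0.0409\,\mathrm i,\qquad W\approx0.2617+0.0176\,\mathrm i.$$

The root is simple, so this solution continues to nearby $z\in\mathbb H$, where it equals $\zeta(z)$ by the uniqueness noted after (8) below. Hence $0$ is a band point. The continued walk-sum is $\Gamma_i\approx5.96+2.50\,\mathrm i$ at the nodes of degree three and $\Gamma_i\approx4.03+1.52\,\mathrm i$ at the other two.

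### 3.2 LBP with Complex Messages

Let $z=\lambda+\mathrm i\eta$ with $\eta>0$, and suppose that the messages lie in $\mathbb H$. Möbius invariance and (2) give

$$Q\big(r_e^2/\hat J_e,\ \zeta_e\big)\le\sum_{f\prec e}\frac{\operatorname{Im}\zeta_f}{\eta+\sum_{f'\prec e}\operatorname{Im}\zeta_{f'}}\;Q(\alpha_f,\zeta_f).\tag{8}$$

The weights sum to less than one, so $\zeta(z)$ is the only fixed point with all entries in $\mathbb H$. For a damped update, (2) bounds the new value of $Q(\alpha_e,\zeta_e)$ by $1-\kappa_e$ times the old value plus $\kappa_e$ times (8).

**Lemma 3 (Contraction off the real axis)** *Let $z=\lambda+\mathrm i\eta$, $\eta>0$, lie in a small disc around a band point. For every core edge $e$ and all $n\ge n_0$,*

$$Q\big(\alpha_e^{(n)}(z),\zeta_e(z)\big)\le C\eta^{-6}e^{-cn\eta}.$$

*Near a gap point the same holds with $e^{-cn}$ in place of $e^{-cn\eta}$.*

Next let $z=\lambda$ be a band point, with the inward messages at their final real values $\zeta_e(\lambda)$. For core messages we use the *disc coordinates*

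$$\xi_e=\frac{\alpha_e-\zeta_e(\lambda)}{\alpha_e-\overline{\zeta_e(\lambda)}}.\tag{9}$$

Real messages correspond to $|\xi_e|=1$, and $\operatorname{Cau}(\zeta_e)$ corresponds to the uniform law on the circle. A sweep is a holomorphic self-map of a polydisc that fixes the origin. Its linearization there is

$$v_e^{(n)}=(1-\kappa_e)v_e^{(n-1)}+\kappa_e\sum_{f\prec e}a_{ef}\,v_f^{(n-d_{ef})},\qquad a_{ef}=\frac{\zeta_e^2}{r_e^2}\,\frac{\operatorname{Im}\zeta_f}{\operatorname{Im}\zeta_e},\tag{10}$$

and $\sum_f|a_{ef}|=1$ by (7).

The recursion may split into parts that never interact, as parallel LBP does on a bipartite graph. Within a component, draw an arc of *delay* $d_{ef}$ from $f$ to $e$ whenever $f\prec e$, and add a loop of delay one at each damped edge. Let $p$ be the greatest common divisor of the total delays of closed paths. The component divides into *classes* $S_j$, $j\in\mathbb Z/p\mathbb Z$, such that an arc of delay $d$ leads from $S_j$ to $S_{j+d}$.

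For each $j$, the messages $\alpha_e^{(n)}$ with $e\in S_{j+n}$ evolve on their own, and we call them a *strand*. As for periodic Markov chains, there is a multiple $D$ of $p$ such that any two edges of the same class are joined by paths of each total delay $D,D+p,D+2p,\dots$

Fix a class $S$. Let $F:\mathbb D^S\to\mathbb D^S$ be the map given by $p$ sweeps, let $A=F'(0)$, and let $\|\cdot\|$ be the maximum norm. The Schwarz lemma gives $\|F(\xi)\|\le\|\xi\|$, so the spectral radius $\rho(A)$ is at most one.

**Lemma 4 (Complex dynamics at a band point)**

*(i) If $\rho(A)<1$, then $\|F^k(\xi)\|\le Ce^{-ck}/(1-\|\xi\|)$.*

*(ii) If $\rho(A)=1$, then $A$ has exactly one eigenvalue $\omega$ of modulus one, this eigenvalue is simple, and*

$$\|F^{k+1}(\xi)-\omega F^k(\xi)\|\le Ce^{-ck(1-\|\xi\|)}.$$

*Moreover, if $\nu^p=\omega$, there are numbers $v_e$ of modulus one on the component such that*

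$$v_e=\nu^{-d_{ef}}\,(\zeta_e/|\zeta_e|)^2\,v_f\qquad\text{whenever }f\prec e.\tag{11}$$

*If the component contains a damped edge, then $\omega=1$.*

*In both parts, the constants are uniform on compact intervals of band points on which the case does not change.*

A complex run therefore either settles at $\zeta$ or approaches a rotation about it. The next lemma will rule out persistent resonances among these rotations.

**Lemma 5 (Multipliers)** *All but finitely many band points have a real neighborhood on which each class stays in one case of Lemma 4. In case (ii), $\omega$ extends analytically to a complex neighborhood, with $|\omega(z)|<1$ for $\operatorname{Im}z>0$.*

Lemmas 3, 4 and 5 are proved in Appendix A.

## 4. The Cauchy Law for Belief Propagation

We return to the actual algorithm, with real messages started from zero. Gaps and bands need separate arguments.

**Lemma 6 (Gaps)** *For almost every gap point $\lambda$, we have $\alpha_e^{(n)}(\lambda)\to\zeta_e(\lambda)$ on every core edge.*

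**Lemma 7 (Bands)** *For almost every band point $\lambda$, and all core edges $e_1,\dots,e_d$ with $d\ge1$ and repetitions allowed,*

$$\frac1N\sum_{n=1}^N\xi_{e_1}^{(n)}\cdots\xi_{e_d}^{(n)}\longrightarrow0.$$

Lemma 6 is proved in Appendix A. Lemma 7 is the central estimate, and it occupies Appendix B. It does not determine the joint law of the messages, because it says nothing about products such as $\xi_e\bar\xi_f$. It does determine the law of each individual quantity in (1).

**Proposition 8 (Cauchy law for LBP)** *Fix $R$, a cyclic schedule and the damping factors. For almost every real $\lambda$, LBP on $J-\lambda I$ never divides by zero, and:*

*(i) at every node, the estimates $\hat P_i^{(n)}$ are equidistributed for $\operatorname{Cau}(\Gamma_i(\lambda))$;*

*(ii) on every directed edge, both $\alpha_e^{(n)}$ and $r_e^2/\hat J_e^{(n)}$ are equidistributed for $\operatorname{Cau}(\zeta_e(\lambda))$.*

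*Proof.* Every denominator is a rational function of $z$ with negative imaginary part on $\mathbb H$. So only countably many $\lambda$ lead to a division by zero.

On inward edges, both sequences in (ii) are eventually equal to $\zeta_e(\lambda)$. For $n\geq n_0$, every other quantity in the statement at time $n+n_0$ is a fixed function $Y$ of the core messages at time $n$. This function is built by taking positive linear combinations, adding real constants and applying $y\mapsto-1/y$. By (5), $Y(\zeta)$ is the asserted parameter. At a gap point $Y$ is continuous at $\zeta$, so Lemma 6 gives the result.

Now take a band point satisfying Lemma 7. Let $\mathsf m$ be any subsequential limit of the empirical distributions of the vectors $\xi^{(n)}$ on the torus. Every nonconstant monomial has $\mathsf m$-integral zero. In particular each $\xi_e$ is uniform, so each $\alpha_e$ is finite $\mathsf m$-almost surely.

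Call a real rational function $Y$ of the core messages *admissible* if it takes values in $\mathbb H$ when they all do, and is finite and continuous at $\mathsf m$-almost every point. For such $Y$ and $s\ge0$, the function $h=e^{\mathrm isY}$ is bounded and holomorphic in the disc coordinates. Its Taylor series gives $\int h(t\xi)\,\mathsf m(d\xi)=h(0)$ for $0<t<1$. Letting $t\to1$ yields

$$\int e^{\mathrm isY}d\mathsf m=e^{\mathrm isY(\zeta)}.$$

Thus $Y\sim\operatorname{Cau}(Y(\zeta))$ under $\mathsf m$. This law has no atom at zero, so $-1/Y$ is admissible too.

The coordinates $\alpha_e$ are admissible, and the other two operations clearly preserve admissibility. Hence all our functions $Y$ are admissible. By the continuous mapping theorem, their empirical distributions converge along the subsequence to $\operatorname{Cau}(Y(\zeta))$. This limit does not depend on the subsequence. □

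By rescaling and Fubini's theorem, the proposition also holds at $\lambda=0$ for almost every $R$ on $G$. This is the form stated in the introduction.

**Corollary 9 (What LBP computes)** *For almost every $\lambda$, the sample median of $\hat P_i^{(1)},\dots,\hat P_i^{(N)}$ tends to $\operatorname{Re}\Gamma_i(\lambda)$, and half the interquartile range tends to $\operatorname{Im}\Gamma_i(\lambda)=\pi\sigma_i'(\lambda)$. The estimates themselves converge if and only if $\lambda$ is a gap point.*

Malioutov et al. (2006) observed experimentally that damping seems not to affect whether the variances converge. Proposition 8 shows that, for almost every model, it does not even affect their long-run distribution.

The negative values also have a meaning. A *$K$-fold graph* is a $K$-sheeted cover of $G$, with information matrix $J^K$ lifted from $J$. Let $\theta_i$ be the long-run frequency of $\hat P_i^{(n)}<0$, and let $\theta_{i\to j}$ be that of $\hat J^{(n)}_{(i,j)}<0$.

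**Corollary 10 (Counting negative eigenvalues)** *For almost every $\lambda$, along any sequence of $K$-fold graphs whose girth tends to infinity,*

$$\frac{\#\{\text{negative eigenvalues of }J^K-\lambda I\}}K\longrightarrow\sum_{i\in V}\theta_i+\sum_{\{i,j\}\in E}(\theta_{i\to j}-\theta_i).$$

*Either orientation of each edge may be used.*

*Proof.* Closed walks shorter than the girth are backtracking. By the method of moments, the left side therefore tends to $\sum_i\sigma_i((-\infty,\lambda))$ whenever $\lambda$ is not an atom. We use an identity of Banks et al. (2024): on $\mathbb H$, with principal logarithms,

$$\sum_i\int\log(s-z)\,\sigma_i(ds)=-\sum_i\log\Gamma_i-\sum_{\{i,j\}\in E}\Big(\log\frac{\zeta_{i\to j}}{r_{ij}^2}-\log\Gamma_i\Big).\tag{12}$$

To check it, use (6) to write the right side as

$$\sum_i\log\Big(1-z-\sum_k\zeta_{k\to i}\Big)-\sum_{\{i,j\}\in E}\log\Big(1-\frac{\zeta_{i\to j}\zeta_{j\to i}}{r_{ij}^2}\Big).$$

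By (6) again, this expression is stationary in each $\zeta_e$. So both sides of (12) have derivative $-\sum_i\Gamma_i$, and their difference vanishes as $z\to-\infty$.

Now take imaginary parts as $z\to\lambda$. Proposition 8 gives $\pi\theta_i=\arg\Gamma_i$ and $\pi\theta_{i\to j}=\arg\zeta_{i\to j}$, and the claim follows. □

**Example 2.** Take the model of Example 1, for almost any $r$ close to $0.4$. At a node of degree three, the estimates have median about $5.96$ and quartiles about $3.46$ and $8.47$, and roughly one in eight is negative. The $K$-fold graphs of large girth have about $0.006K$ negative eigenvalues. The median continues the LBP approximation and inherits its error: the true variance at this node is about $2.25$.

The exceptional set in Proposition 8 cannot be removed. On a regular graph with constant $|r_{ij}|$ and $\rho_\infty>1$, undamped parallel LBP keeps all messages equal and rotates their disc coordinate by $2\arccos(1/\rho_\infty)$. This rotation has finite order for a dense set of coupling strengths.

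## 5. Chaos in LBP

A rotation and a chaotic map can have the same long-run distribution, so we now distinguish the two. In this section $G$ has no leaves. Call a band point *mixing* if every class is in case (i) of Lemma 4, that is, if the linearized sweep (10) has spectral radius less than one.

**Proposition 11 (Chaos at mixing points)** *Let $\lambda$ be any mixing point.*

*(i) Draw the initial messages independently, with $\alpha_e^{(0)}\sim\operatorname{Cau}(\zeta_e)$. For Lipschitz functions $\varphi,\psi$ on the circle, there are $c,C>0$ such that, for all $e,f$ and all $n,k\ge1$,*

$$\big|\operatorname{cov}\big(\varphi(\xi_e^{(n)}),\psi(\xi_f^{(n+k)})\big)\big|\le Ce^{-ck}.$$

*(ii) For Lebesgue-almost every pair of real initializations, the two resulting sequences of estimates at node $i$ are jointly equidistributed for the product law $\operatorname{Cau}(\Gamma_i)\otimes\operatorname{Cau}(\Gamma_i)$.*

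Part (ii) applies however close the two initializations are. It also gives the Cauchy law at every mixing point, for almost every initialization. The next result shows that mixing is common.

**Proposition 12 (Sufficient conditions for mixing)** *All but finitely many band points are mixing in each of the following cases:*

*(i) every edge is damped, and $R$ and the cyclic schedule are arbitrary;*

*(ii) LBP is parallel and undamped, $G$ has minimum degree at least three, and $R$ lies outside a set of measure zero.*

Both propositions are proved in Appendix A.

**Example 3.** Consider undamped parallel LBP on the model of Example 1, with $r=0.4$. Suppose that (11) holds, and multiply it around a triangle and around the 4-cycle. Eliminating $\nu$ gives

$$8\arg X-4\arg Y-4\arg W\in2\pi\mathbb Z.$$

The left side is about $-0.095$, so this model is mixing. In contrast, undamped parallel LBP on a regular graph with constant $|r_{ij}|$ is not mixing. There, damping turns a rotation into chaos while leaving the Cauchy law unchanged.

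## 6. Conclusion

The walk-sum description of LBP variances survives the divergence of the walk-sum. Below the critical point the estimates converge to the sum of the series. Beyond it, for almost every model, they are distributed according to the Cauchy law whose parameter is the continued sum. The schedule and the damping can change the character of the motion, but they do not change this law.

We have not treated the mean estimates, which in a band obey a linear recursion with irregular coefficients. It would be interesting to know whether their sample medians converge to the true means. We also do not know the size of the exceptional set in Proposition 8, or whether Proposition 12(ii) extends to every graph with at least two independent cycles.

## Appendix A. Detailed Proofs

**Proof of Proposition 2** For large $|z|$, the vector $\zeta$ solves the square polynomial system $\zeta_e(1-z-\sum_{f\prec e}\zeta_f)=r_e^2$ with nonsingular Jacobian. Hence its entries, and the $\Gamma_i$, are algebraic. They have finitely many real zeros and singularities. Between these points their imaginary parts are algebraic, so each either vanishes identically or has finitely many zeros.

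Remove all these points and consider one of the remaining intervals. By (7), the $\zeta_e$ of one component are all real or all non-real there. Suppose that the core is a cycle, with one orientation of each kind. By (6), the product $U=\prod_e\zeta_e/|r_e|$ is the same for both orientations. One orientation shows that $U$ is real, and by (7) the other shows that $|U|=1$. Then $U^2\equiv1$, which contradicts $U\to0$ at infinity. So the interval consists of band points or of gap points.

On $T$ the signs of the weights can be removed by negating variables. The finite computation trees exhaust $T$, so the spectrum of $J_T$ begins at $1-\rho_\infty$. Below this point all our functions are analytic and positive. If a gap began there, Stieltjes inversion would make it an isolated point of the spectrum, and hence an eigenvalue. By the Perron–Frobenius argument, it would have a unique positive unit eigenvector. That vector would be invariant under the infinite group of deck transformations, which is impossible in $\ell^2(T)$. □

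**Proof of Lemma 3** Since $\operatorname{Im}\hat J_e^{(n)}\le-\eta$, we have $|\alpha_e^{(n)}|\le C/\eta$ and $|\hat J_e^{(n)}|\le C/\eta$. Hence $\operatorname{Im}\alpha_e^{(n)}\ge c\eta^3$ for $n\ge1$. Also $\operatorname{Im}\zeta_e\ge c\eta$ by (7). So $Q(\alpha_e^{(n_0)},\zeta_e)\le C\eta^{-6}$.

From then on, the inward messages contribute zero to (8). The weights in (8) sum to at most $1-c\eta$. Near a gap point they sum to at most $1-c$, because there $\operatorname{Im}\zeta_f\le C\eta$. Each sweep updates every edge, so it reduces the maximum of $Q$ over the core by a factor of the same form. □

**Proof of Lemma 4** *Part (i).* Choose $m$ with $\|A^m\|\le\frac14$, and put $s=\|\xi\|>0$. Each coordinate of $F^m(w\xi/s)/w$ is bounded by one on $\mathbb D$ and by $\frac14$ at $w=0$. By the Schwarz–Pick lemma,

$$s':=\|F^m(\xi)\|\le s\,\frac{s+1/4}{1+s/4},\qquad\text{so}\qquad\frac{s'}{1-s'}\le\frac58\cdot\frac s{1-s}.$$

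Iterating this inequality proves (i).

*Part (ii).* Let $Av=\omega v$ with $v\ne0$ and $|\omega|=1$. Running (10) from $v$ gives values on a strand with $v^{(n+p)}=\omega v^{(n)}$. So $|v_e^{(n)}|$ depends only on $e$. By (10), it is at most a convex combination, with positive weights, of the moduli at the tails of the arcs into $e$.

The maximum principle and strong connectivity show that all these moduli are equal, say to one. The triangle inequality in (10) is then an equality. Therefore

$$v_e^{(n)}=(\zeta_e/|\zeta_e|)^2\,v_f^{(n-d_{ef})}\quad\text{for }f\prec e,\qquad v_e^{(n)}=v_e^{(n-1)}\quad\text{for damped }e.$$

Setting $v_e=\nu^{-n}v_e^{(n)}$ gives (11), and a damped edge forces $\omega=1$. Following these relations along paths of total delay $D$ and $D+p$ determines $\omega$, and determines $v$ up to a factor. Since $\|A\|\le1$, this eigenvalue has no Jordan block, so it is simple.

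Each map $w\mapsto F_e(wv)$ is a self-map of $\mathbb D$ that fixes zero and has derivative of modulus one there. By the Schwarz lemma, $F(wv)=\omega wv$.

Let $\Pi$ be the spectral projection onto $v$, put $\Pi'=I-\Pi$, and choose $m$ with $\|A^m\Pi'\|\le\frac14$. For small $\xi$ we have $\Pi'F^m(\Pi\xi)=0$, so

$$\Pi'F^m(\xi)=A^m\Pi'\xi+O(\|\xi\|\,\|\Pi'\xi\|).$$

Thus $\|\Pi'F^k(\xi)\|\le Ce^{-ck}$ on some ball $\|\xi\|\le s_0<1$. The map $y\mapsto F(y)-\omega y$ vanishes on multiples of $v$, so $\|F^{k+1}-\omega F^k\|\le Ce^{-ck}$ on this ball.

For $\|\xi\|>s_0$, consider the coordinates of $w\mapsto(F^{k+1}-\omega F^k)(w\xi/\|\xi\|)$, which are bounded by two on $\mathbb D$. At $w=\|\xi\|$, Hadamard's three-circles theorem bounds them by $2(Ce^{-ck})^t$, where

$$t=\frac{\log\|\xi\|}{\log s_0}\ge c(1-\|\xi\|).$$

This proves (ii). Uniformity follows from compactness and the continuity of $A$ and $\Pi$ in $\lambda$. □

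**Proof of Lemma 5** By Proposition 2, the band points with $\rho(A)=1$ form a semialgebraic set, and hence a finite union of points and intervals. This proves the first claim.

The matrix $A$ is similar to the Jacobian of $p$ sweeps in the coordinates $\alpha$, taken at $\zeta$. This Jacobian is analytic in $z$, and so is its simple eigenvalue $\omega$. For $\operatorname{Im}z>0$, (8) shows that $p$ sweeps contract $\max_eQ(\alpha_e,\zeta_e)^{1/2}$ by a factor less than one. To first order this quantity is a weighted maximum norm, so $|\omega(z)|<1$. □

**Proof of Lemma 6** Work on a short compact interval of gap points. Put $\eta_n=e^{-c'n}$, with $c'$ so small that Lemma 3 gives $Q\le C$ at time $n$ and height $\eta_n$. By (3), for every $\lambda_1$ in the interval,

$$|\alpha_e^{(n)}(\lambda_1+\mathrm i\eta_n)-\zeta_e(\lambda_1)|\le C\eta_n.$$

Let $\Lambda\sim\operatorname{Cau}(\lambda_1+\mathrm i\eta_n)$. By Lemma 1, the event $|\alpha_e^{(n)}(\Lambda)-\zeta_e(\lambda_1)|>\sqrt{\eta_n}$ has probability at most $C\sqrt{\eta_n}$. The density of $\Lambda$ is at least $1/(2\pi\eta_n)$ within distance $\eta_n$ of $\lambda_1$.

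Cover the interval by $O(1/\eta_n)$ such neighborhoods. For large $n$, it follows that the set where $|\alpha_e^{(n)}(\lambda)-\zeta_e(\lambda)|>2\sqrt{\eta_n}$ has measure at most $C\sqrt{\eta_n}$. The Borel–Cantelli lemma completes the proof. □

**Proof of Proposition 11** We use Lemmas 13 and 14 of Appendix B. Draw the initial messages as in (i), so that $\xi^{(0)}$ is uniform on the torus. Any nonempty product of coordinates $\xi_e^{(n)}$, at any times, is a bounded holomorphic function of $\xi^{(0)}$ that vanishes at the origin. It therefore has mean zero.

Let $g$ be a monomial of degree $d\ge1$ and let $h$ be any monomial. We claim that

$$\big|\mathbb E\,\overline{g(\xi^{(n)})}\,h(\xi^{(n+k)})\big|\le C\sqrt d\,e^{-ck},\tag{13}$$

with constants independent of $g$ and $h$. The strands are independent, so the expectation factors over them. We may therefore assume that $g$ and $h$ are nonconstant and belong to the same strand, and also that $k$ is large.

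Condition on $\xi^{(0)}$, and start the run from $w\xi^{(0)}$ with $w\in\mathbb D$. Both monomials become finite Blaschke products in $w$ that vanish at zero. Let $w$ follow Brownian motion from zero. At its exit point, $w\xi^{(0)}$ has the same unconditional law as $\xi^{(0)}$.

Apply Lemma 13 with $\varepsilon=d\delta<1$. At the stopping point, some factor of $g$ has modulus at most $1-\delta$. All messages equal $\zeta$ when $w=0$, so (14) holds at the stopping point except with probability $O(\sqrt\delta)$. When it holds, Lemmas 14 and 4(i) give $|h|\le C\delta^{-C}e^{-ck}$. The left side of (13) is thus at most

$$C\sqrt{d\delta}+C\delta^{-C}e^{-ck},$$

and this bound is trivial when $d\delta\ge1$. Choosing $\delta=e^{-c'k}$ with small $c'$ proves (13).

For (i), replace $\varphi$ and $\psi$ by their Fejér means of degree $L$, at a cost of $O(L^{-1/2})$. By (13) and the mean-zero property, the covariance of these means is $O(L^{5/2}e^{-ck})$. Take $L=\lceil e^{c'k}\rceil$ with small $c'$.

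For (ii), take two independent runs $\xi,\xi'$ and monomials $g,h$ that are not both constant. Let $X_n$ be either $g(\xi^{(n)})h(\xi'^{(n)})$ or $g(\xi^{(n)})\overline{h(\xi'^{(n)})}$. Independence and (13) give $|\mathbb E\,\overline{X_n}X_{n+k}|\le Ce^{-ck}$. The average of $X_1,\dots,X_N$ then has second moment $O(1/N)$. It tends to zero almost surely along $N=j^2$, and hence along all $N$.

Now repeat the proof of Proposition 8 for a joint limit measure of the two runs, using the functions $e^{\mathrm isY}e^{\mathrm is'Y'}$ and $e^{\mathrm isY}\overline{e^{\mathrm is'Y'}}$ with $s,s'\ge0$. It shows that the joint characteristic function is that of the product law. Finally, the law of the initial messages is equivalent to Lebesgue measure. □

**Proof of Proposition 12** If infinitely many band points are not mixing, Lemma 5 gives an interval on which some class is in case (ii), with $\omega$ analytic and nonconstant. Damping forces $\omega\equiv1$, which proves (i).

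For (ii), take $\lambda\ne1$ in such an interval with $\omega^2\ne1$. This excludes only countably many points. Any two edges into a node $i$ have a common successor, so (11) gives them a common value $v_i$. Hence

$$e^{2\mathrm i\arg\zeta_{i\to j}}=\nu\,v_j/v_i.$$

Normalize $v_1=1$. The $|V|$ phases $\nu,v_2,\dots,v_{|V|}$ determine every $\arg\zeta_e\in(0,\pi)$. Together with $\arg\Gamma_1$, they determine every $\arg\Gamma_i$ by (6).

Put $b_{ij}=\zeta_{i\to j}\zeta_{j\to i}/r_{ij}^2$ and $q_{ij}=\Gamma_i\zeta_{j\to i}$. Their arguments are now known, and (6) gives $1/b_{ij}-1/q_{ij}=1$. Since $(b_{ij}/|b_{ij}|)^2=\nu^2\ne1$, the ratio $b_{ij}/q_{ij}=1-b_{ij}$ is not real. The equation is therefore a nonsingular real linear system for $1/|b_{ij}|$ and $1/|q_{ij}|$. Finally, (5) and (6) give

$$\frac{r_{ij}^2}{(1-\lambda)^2}=\frac{q_{ij}(1+q_{ij})}{(1+\sum_kq_{ik})(1+\sum_kq_{jk})}.$$

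The vector on the left thus lies in the image of a smooth map of $|V|+1$ real parameters, and this map depends only on $G$. Since $|E|\ge3|V|/2\ge|V|+2$, the image is a null set in $\mathbb R^E$. By Fubini's theorem, for almost every $R$ the ray through $(r_{ij}^2)$ meets it in a null set. For such $R$ the interval cannot exist. □

## Appendix B. Stopped Brownian Motion and Proof of Lemma 7

To compare sweep $n$ with later sweeps, we let $z$ approach the real axis along a Brownian path. We stop when the observable at sweep $n$ is almost determined. At that moment one of its messages is still slightly complex, and Lemma 4 controls the later behavior of that message. The martingale facts used below are standard (Durrett, 1984).

Let $\Omega$ be a disc or a half-disc. Run Brownian motion from $z_0\in\Omega$, and let $Z_*$ be its exit point. The law of $Z_*$ is equivalent to arc length on $\partial\Omega$ and has bounded density. Write $\|h\|_2^2=\mathbb E|h(Z_*)|^2$.

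**Lemma 13 (Stopping)** *Let $g,h$ be holomorphic near $\overline\Omega$, with $|g|\le1+\varepsilon$ on $\overline\Omega$ and $|g(z_0)|<1-\varepsilon$. Stop the motion when $|g|$ first equals $1-\varepsilon$, or at its exit if that comes first. Call the stopping point $Z$. Then*

$$\big|\mathbb E\,\overline{g(Z_*)}h(Z_*)\big|\le\mathbb E|h(Z)|+2\sqrt\varepsilon\,\sup_\Omega|h|,\qquad\mathbb E|h(Z)|\le\|h\|_2.$$

*If $a:\Omega\to\mathbb H$ is holomorphic and almost surely continuous at $Z$, then*

$$\Pr\big(|a(Z)|>1/\delta\big)\le\sqrt{2\delta|a(z_0)|}.$$

*Proof.* Along the motion, $g$ and $h$ are bounded martingales. Hence

$$\mathbb E|g(Z_*)-g(Z)|^2=\mathbb E\big(|g(Z_*)|^2-|g(Z)|^2\big)\le4\varepsilon.$$

Also, $h(Z)$ is the conditional expectation of $h(Z_*)$ at the stopping time. These two facts give the first two bounds. For the last, $\operatorname{Re}\sqrt{-\mathrm ia}$ is a positive harmonic function that lies between $\sqrt{|a|/2}$ and $\sqrt{|a|}$. Apply optional stopping and Markov's inequality. □

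**Lemma 14 (Spreading)** *Let $z=\lambda+\mathrm i\eta$, $\eta\ge0$, be near a band point, and let $\delta$ be small. Consider a run of (1) in which, from time $n-1$ on, the core messages lie in $\mathbb H$ and the inward messages equal $\zeta(z)$. Suppose that*

$$|\alpha_f^{(m)}|\le1/\delta\qquad\text{for all core edges }f\text{ and }n-1\le m\le n+D.\tag{14}$$

*If $|\xi_e^{(n)}|\le1-\delta/2$ in the coordinates (9), then $|\xi_f^{(n+D)}|\le1-\delta^C$ for every $f$ in the class of $e$.*

*Proof.* The identity $1-|\xi|^2=4\operatorname{Im}\alpha\operatorname{Im}\zeta/|\alpha-\bar\zeta|^2$ gives $\operatorname{Im}\alpha_e^{(n)}\ge c\delta$. By (14), the core denominators at times $n,\dots,n+D$ have modulus at most $C/\delta$. So (1) passes imaginary parts along each arc with a factor of at least $c\delta^2$. Following a fixed path of total delay $D$ from $e$ to $f$ gives $\operatorname{Im}\alpha_f^{(n+D)}\ge\delta^C$. The identity and (14) then give the result. □

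From now on, $\Omega$ is a small upper half-disc centered at a band point covered by Lemma 5, and LBP starts from zero. For a core edge $e$, let $\omega_e$ be the eigenvalue $\omega$ of its class in case (ii), and let $\omega_e\equiv0$ in case (i). If there are two components, we replace their periods by a common multiple $p$. The estimates of Lemma 4 persist when $F$ and $\omega$ are raised to the same power.

We extend the disc coordinates holomorphically in $z$ by setting

$$u_e^{(n)}(z)=\frac{\alpha_e^{(n)}(z)-\zeta_e(z)}{\alpha_e^{(n)}(z)-\overline{\zeta_e(\bar z)}}.$$

On $\overline\Omega$ the denominator has imaginary part at least $c$, and the real poles of $\alpha_e^{(n)}$ give removable singularities. On the diameter, $u_e^{(n)}=\xi_e^{(n)}$ has modulus one. At $z=\lambda+\mathrm i\eta$, it differs from the coordinate (9) of $\alpha_e^{(n)}(z)$ by $O(\eta)$, uniformly in $n$. In particular, $|u_e^{(n)}|\le1+C\eta$.

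By (3) we also have $|u_e^{(n)}|^2\le C\,Q(\alpha_e^{(n)}(z),\zeta_e(z))$. Lemma 3 therefore gives, for $m\ge n\geq1$,

$$|u_e^{(m)}|\le C/n\ \text{ where }\eta\ge n^{-1/2},\qquad|u_e^{(m)}|\le1+Cn^{-1/2}\ \text{ on }\overline\Omega.\tag{15}$$

**Lemma 15 (Asymptotic rotation)** *There is $C_0\ge1$ such that the following holds for small $\delta$. Let $n>n_0$, and let $z=\lambda+\mathrm i\eta\in\overline\Omega$ with $0<\eta\le\delta^2$. Suppose that (14) holds and that $|u_e^{(n)}(z)|\le1-\delta$. Then there is a number $b$ with $|b|\le1$ such that*

$$\big|u_e^{(n+pk)}(z)-b\,\omega_e(z)^k\big|\le\delta+k\eta\,\delta^{-C_0}\qquad\text{for all }k\ge\delta^{-C_0}.$$

*Proof.* Let $y_k$ be the vector of coordinates (9) of the class of $e$ at time $n+D+pk$. By Lemma 14, $\|y_0\|\le1-\delta^{C_1}$ for some constant $C_1$.

We first compare $y_k$ with $F^k(y_0)$, where $F$ is the map at the real point $\lambda$. At time $n+D$, the messages of the class satisfy $Q(\alpha_f,\zeta_f(z))\le\delta^{-C}$. By (8), this bound persists along the strand. By (3), all later messages of the strand have imaginary part at least $\delta^C$.

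Replacing $z$ by $\lambda$ in one update, including in its inward messages, shifts $\hat J_f$ by $O(\eta)$. Both versions of $\hat J_f$ have imaginary part at most $-\delta^C$. So the output moves a hyperbolic distance of at most $\eta\delta^{-C}$. By the Schwarz–Pick lemma, the updates at $\lambda$ do not expand the maximum of the coordinatewise hyperbolic distances. The errors therefore add, and

$$\|y_k-F^k(y_0)\|\le k\eta\,\delta^{-C}.$$

Put $k_0=\lceil\delta^{-C_1-1}\rceil$ and let $k\ge k_0$. In case (i) of Lemma 4, $\|F^k(y_0)\|\le\delta/2$. In case (ii), summing its estimate gives

$$\|F^k(y_0)-\omega_e(\lambda)^{k-k_0}F^{k_0}(y_0)\|\le C\delta^{-C_1}e^{-c/\delta}\le\delta/2.$$

Finally, $|\omega_e(z)^k-\omega_e(\lambda)^k|\le Ck\eta$, and $u_e$ differs from $\xi_e$ by $O(\eta)$. Shifting $k$ by $D/p$ and taking $C_0$ large gives the claim. □

A product of several messages may involve several strands, and Lemma 15 controls only one factor at a time. We therefore use induction on the number of factors, carrying the rotations along. For core edges $e_1,\dots,e_d$, let $g_n=\prod_lu_{e_l}^{(n)}$. Let $\chi$ be a finite product of nonzero functions $\omega_e$, with repetitions allowed. Either product may be empty, but not both. Define

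$$M_{n,L}=\frac1L\sum_{k=0}^{L-1}\chi^k\,g_{n+pk}.$$

**Proposition 16 (Block averages)** *There are $c,C>0$, depending on $d$ and $\chi$, such that $\|M_{n,L}\|_2\le CL^{-c}$ whenever $n\ge L^6$.*

*Proof.* By Lemma 5, $|\chi|\le1$ on $\overline\Omega$, so the functions $M_{n,L}$ are uniformly bounded. We may thus assume that $L$ is large.

If $d=0$, then $|\chi|<1$ in $\Omega$. So $1-\chi$ has finitely many zeros on $\overline\Omega$, each of finite order. The claim follows by integrating the square of

$$|M_{n,L}|\le\min\Big\{1,\frac2{L|1-\chi|}\Big\}.$$

Now let $d\ge1$. We first show that

$$\big|\mathbb E\,\overline{g_n(Z_*)}\,M_{n,L}(Z_*)\big|\le CL^{-c}\qquad\text{for }n\ge L^6.\tag{16}$$

Put $\delta=L^{-1/(2C_0)}$. By (15), Lemma 13 applies to $g=g_n$ with $\varepsilon=d\delta$. It remains to bound $\mathbb E|M_{n,L}(Z)|$. The point $Z$ is not real, because $|g_n|=1$ on the diameter. There are three cases.

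1. Suppose that $\operatorname{Im}Z\ge n^{-1/2}$. Then $|M_{n,L}(Z)|\le C/n$ by (15).

2. Suppose that (14) fails at $Z$. This has probability $O(\sqrt\delta)$ by Lemma 13, since $|\alpha_f^{(m)}(z_0)|\le C$ and (14) involves a bounded number of messages.

3. Otherwise, $\operatorname{Im}Z\le L^{-3}$ and (14) holds. Since $|g_n(Z)|\le1-d\delta\le(1-\delta)^d$, some factor satisfies $|u_{e_l}^{(n)}(Z)|\le1-\delta$. By Lemma 15,
$$u_{e_l}^{(n+pk)}(Z)=b\,\omega_{e_l}(Z)^k+O(\delta)\qquad\text{for }\sqrt L\le k<L.$$
Hence $|M_{n,L}(Z)|\le|M^{(l)}(Z)|+C\delta$. Here $M^{(l)}$ is the block average with factor $l$ omitted and $\chi$ replaced by $\chi\omega_{e_l}$. If $\omega_{e_l}\equiv0$, we take $M^{(l)}=0$.

By Lemma 13 and the induction hypothesis, $\mathbb E|M^{(l)}(Z)|\le\|M^{(l)}\|_2\le CL^{-c}$ for each fixed $l$. Summing over $l$ and over the three cases proves (16). We may take $c\le1$.

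Expanding the square in the definition of $M_{n,L}$ gives

$$\|M_{n,L}\|_2^2\le\frac2{L^2}\sum_{j=0}^{L-1}(L-j)\,\Big|\mathbb E\big[\,|\chi|^{2j}\,\overline{g_{n+pj}}\,M_{n+pj,\,L-j}\big]\Big|,$$

with all functions evaluated at $Z_*$. On the diameter $|\chi|=1$. By (15), the circular arc contributes $O(n^{-1/2})$ to each expectation, with or without the factor $|\chi|^{2j}$. So (16) bounds the $j$th expectation by $C(L-j)^{-c}+CL^{-3}$. Summing over $j$ completes the induction. □

**Proof of Lemma 7** Take $\chi=1$ and $L=\lfloor N^{1/7}\rfloor$. Discard the first $L^6$ of the indices $1,\dots,N$. All but at most $pL$ of the others divide into progressions of length $L$ and step $p$. Proposition 16 gives

$$\Big\|\frac1N\sum_{n=1}^Ng_n\Big\|_2\le CN^{-c}.$$

Choose an integer $s>1/c$. By the Borel–Cantelli lemma, the averages tend to zero almost everywhere on the diameter along $N=j^s$. The terms are bounded and $(j+1)^s/j^s\to1$, so the same holds along all $N$. There are countably many monomials, and countably many diameters cover all but finitely many band points. □
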